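# On the High-Accuracy Communication Complexity of Federated Deep AUC Maximization with Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated deep AUC maximization (FDAM) has two kinds of guarantees. Under the Polyak–Łojasiewicz (PL) condition, the number of communication rounds is logarithmic in the accuracy $\epsilon$. Without it, the FMGDA algorithm has a bound of $\tilde O(\epsilon^{-2})$ rounds. We determine the optimal rate for smooth neural networks at high accuracy, and it is neither of these.

The task is to find an $\epsilon$-stationary point of the pairwise square loss whose value is within a small constant of the minimum. Some condition on the value is needed, because a constant scorer is already stationary. We consider networks of fixed depth with smooth activations and bounded inputs, where the number of parameters, the number of clients and the weight bound are $\epsilon^{-o(1)}$. In the worst case over such networks and over the data, the number of bits required by an $R$-round protocol, $R\ge3$, is
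$$\epsilon^{\pm o(1)}\max\{(R\epsilon)^{-2},\ \epsilon^{-2/3}\}.$$
The lower bound holds for all randomized protocols, already for two clients and a single sigmoid neuron with $O(\log^3(1/\epsilon))$ parameters. The upper bound allows arbitrary heterogeneity. It is information-theoretic: it uploads a random subsample and does not limit computation.

## 1 Introduction

The area under the ROC curve (AUC) is a standard measure of performance on imbalanced data. When such data are spread over several institutions, a scoring network must be trained under a communication budget. This problem is known as federated deep AUC maximization.

The first analyses of FDAM assumed the PL condition (Guo et al., 2020; Yuan et al., 2021). Under it, Yuan et al. need only logarithmically many rounds. The paper *On the Convergence of Federated Deep AUC Maximization* (Anonymous) objects that PL fails even for the one-neuron network $m\cdot\mathrm{sigmoid}(wx)$, whose loss has a saddle point. It regards the fast rates as an artifact of the assumption, and proposes FMGDA, with a bound of $\tilde O(\epsilon^{-2})$ rounds without PL.

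A saddle point shows that an assumption fails. It does not show that fast protocols are impossible. Nor do the known $\Omega(\epsilon^{-2})$ lower bounds settle the matter, since they concern restricted algorithms on specially designed high-dimensional functions. So the question behind that paper remains: *how much communication does AUC maximization need when the model really is a neural network?*

For smooth networks at high accuracy, the answer is that $R$ rounds and $B\ge R$ bits suffice exactly when $R\sqrt B\gtrsim1/\epsilon$, up to factors $\epsilon^{\pm o(1)}$. Sufficiency has a short explanation. A sample of $B$ examples locates the minimum value to within $B^{-1/2}$, and each later round of descent gains about $\epsilon$. Our main work is to show that nothing does better, even for one neuron.

**Contributions.** Throughout, a solution is an $\epsilon$-stationary point whose loss is within $10^{-4}$ of the minimum.

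- We prove that every protocol has $R\sqrt B=\tilde\Omega(1/\epsilon)$ and $B=\tilde\Omega(\epsilon^{-2/3})$ for the one-neuron network above, with vector inputs of polylogarithmic dimension and weights allowed to be polylogarithmically large. Messages and local computation are unrestricted. The PL-type rates are therefore unattainable for this network.
- We give a protocol that matches this trade-off for every fixed-depth smooth network, when the network size, weight bound and number of clients are $\epsilon^{-o(1)}$ and computation is free. In this regime the optimal communication exponent is $2/3$.

## 2 Related Works

Table 1 compares the dependence on $\epsilon$.

**Table 1.** Communication for FDAM, with other parameters suppressed and each transmitted number counted as $\tilde O(1)$ bits. The earlier methods without PL guarantee stationarity only. Unlike Algorithm 1, the four FDAM methods are computationally efficient.

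| Method | Reference | Uses PL | Rounds | Bits |
|---|---|---|---|---|
| CODASCA | Yuan et al. (2021) | yes | $\tilde O(1)$ | $\tilde O(1)$ |
| Local SGDA | Sharma et al. (2022) | no | $O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |
| FeDXL | Guo et al. (2023) | no | $O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$, plus scores |
| FMGDA | Anonymous | no | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| High-order descent | Birgin et al. (2017) | no | $\epsilon^{-1-o(1)}$ | $\epsilon^{-1-o(1)}$ |
| Algorithm 1 | Theorem 1 | no | $O(\epsilon^{-2/3})$ | $\epsilon^{-2/3-o(1)}$ |
| Every protocol | Theorem 2 | no | any | $\tilde\Omega(\epsilon^{-2/3})$ |

### 2.1 Federated AUC Maximization

Most FDAM methods use the min-max form of the square loss due to Ying et al. (2016). Guo et al. (2023) treat general pairwise losses, and Vangapally et al. (2026) treat cyclic client participation. These works prove upper bounds.

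### 2.2 Lower Bounds in Optimization

Carmon et al. (2020) prove that $p$th-order methods need $\Omega(\epsilon^{-(p+1)/p})$ queries in high dimension. Related constructions give $\Omega(\epsilon^{-2})$ rounds for zero-respecting federated methods (Patel et al., 2022). Bounds for arbitrary messages are known for convex quadratics (Arjevani & Shamir, 2015; Alistarh & Korhonen, 2020) and for one-shot minimization of general nonconvex losses (Sharifnassab et al., 2021). None of these concerns the loss of a standard nonlinear network.

### 2.3 Local Search and the Tools We Use

The closest lower bounds are those of Babichenko et al. (2019) for local search and Babichenko & Rubinstein (2020) for potential games. From this work, and from Hubáček & Yogev (2017), we take the idea of embedding a locally verifiable path in a potential. Two registers that take turns holding the players' local information also appear in Babichenko & Rubinstein.

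The communication bounds for those path problems grow like the square root of the graph size. Our exponent requires a bound nearly linear in the input size, which must also track rounds. For this we adapt bounded-storage extraction (Maurer, 1992; Aumann et al., 2002) and alternating extraction (Dziembowski & Pietrzak, 2007), using the transcript-ratio method of Patarin (2008). We then realize the potential by a neuron through a Fourier representation in the style of Barron (1993), with data and weights exchanging roles.

The upper bound combines two known ideas: a warm start before descent (Aldous, 1983; Vavasis, 1993) and high-order local models (Birgin et al., 2017).

## 3 Preliminaries

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. $\tilde O$ and $\tilde\Omega$ hide powers of $\log(1/\epsilon)$. The letter $C$ denotes an absolute constant, and $C_p$ a constant depending only on $p$.

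Client $i\in[N]$ holds class-conditional distributions $\mathcal D_i^\pm$ on the unit ball of a space of dimension at most $d$. The pooled distributions are $\mathcal D^\pm=\sum_i\pi_i^\pm\mathcal D_i^\pm$, with known mixture weights. A known network $h(\theta;x)$ has parameters in $\Theta=[-W,W]^d$, where $W\ge1$. The objective is
$$\Phi(\theta)=\mathbb E\big(1-h(\theta;x^+)+h(\theta;x^-)\big)^2,\qquad x^\pm\sim\mathcal D^\pm\text{ independent}.\tag{1}$$
Eliminating the three auxiliary scalars from the usual min-max formulation gives (1), up to a positive factor and an additive constant.

**Definition 1.** Let $c_0=10^{-4}$. A point $\theta\in\Theta$ is an *$\epsilon$-solution* if
$$\mathrm{dist}\big(-\nabla\Phi(\theta),\mathcal N_\Theta(\theta)\big)\le\epsilon\qquad\text{and}\qquad\Phi(\theta)\le\inf_\Theta\Phi+c_0,$$
where $\mathcal N_\Theta$ is the normal cone. At an interior point the first condition is $\|\nabla\Phi(\theta)\|\le\epsilon$.

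Each condition alone is cheap. For the one-neuron network, the origin is stationary for all data. The second condition can be met in one round, with a number of bits that does not depend on $\epsilon$ (steps 1–2 below). Under PL, the first condition implies the second once $\epsilon$ is small.

**Protocols.** In each round the server sends a message to the clients, and they reply simultaneously with arbitrary self-delimiting bit strings. The server produces the output. Shared randomness and unlimited computation are allowed, and clients know their own distributions exactly. We write $R$ and $B$ for the worst-case numbers of rounds and total bits. Our upper bound counts bits in both directions. Our lower bound holds even if the server's messages are free.

## 4 Algorithm

Algorithm 1 first obtains a rough global picture from a subsample. It then descends using Taylor models. These can be assembled from local quantities, because
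$$\Phi=1-2\mathbb E_+h+2\mathbb E_-h+\mathbb E_+h^2+\mathbb E_-h^2-2\,\mathbb E_+h\,\mathbb E_-h,\tag{2}$$
and each of the four moments is a weighted sum over the clients.

**Algorithm 1** (Sample, then descend). *Input:* order $p$, sample size $n_0$, radius $\varrho$.

1. Draw $n_0$ client indices from $\pi^+$ and $n_0$ from $\pi^-$. For each index, that client uploads a fresh, rounded example of the corresponding class.
2. The server pairs the examples, and lets $\theta_1$ minimize the empirical version of (1) over $\Theta$.
3. For $t=1,2,\ldots$:
   - The server broadcasts a rounding $\bar\theta_t\in\Theta$ of $\theta_t$.
   - Each client returns the rounded derivatives, up to order $p$, of its four moments at $\bar\theta_t$.
   - Using (2), the server forms the approximate Taylor polynomial $Q_t$ of $\Phi$ of degree $p$.
   - It lets $\theta_{t+1}$ minimize $Q_t(\theta)+\frac\epsilon2\|\theta-\theta_t\|$ over $\{\theta\in\Theta:\|\theta-\theta_t\|\le\varrho\}$.
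   - If $\|\theta_{t+1}-\theta_t\|<\varrho$, it outputs $\theta_{t+1}$ and stops.

The parameters and rounding precisions are given in Appendix B.

## 5 Complexity Analysis

### 5.1 Assumptions

**Assumption 1.** *For some $p\ge1$ and $L\ge1$, on $\Theta$ and the unit input ball, $h$ and its $\theta$-derivatives up to order $p+1$ are continuous and bounded by $L$, and $h$ is $L$-Lipschitz in $x$.*

By a *smooth network* we mean a feed-forward network of fixed depth with sigmoid, tanh, softplus or GELU activations. By the chain rule, it satisfies Assumption 1 for every $p$ with $L\le(2dW)^{C}$, where here $C$ depends on $p$ and the depth. We assume nothing about the landscape or the similarity of the clients.

### 5.2 Convergence Analysis of Our Algorithm

**Theorem 1.** *Let Assumption 1 hold with $W<\infty$, and let $0<\epsilon\le1/2$ and $R\ge3$. With probability at least $0.9$, Algorithm 1 returns an $\epsilon$-solution within $R$ rounds, using at most*
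$$C_p\big(NdL\log(2W/\epsilon)\big)^{C_p}\left(\frac{1}{R^2\epsilon^{2+2/p}}+R\right)$$
*bits.*

### 5.3 One Neuron Attains the Worst Case

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently small $\epsilon$. Let $d\ge C\log^3(1/\epsilon)$ and $\log^C(1/\epsilon)\le W\le\infty$, and let*
$$h(\theta;x)=m\cdot\mathrm{sigmoid}(\langle w,x\rangle),\qquad\theta=(m,w)\in[-W,W]^d.$$
*Suppose one client holds $\mathcal D^+$ and another holds $\mathcal D^-$. If a protocol with $R$ rounds and $B$ bits finds an $\epsilon$-solution with probability at least $2/3$ for all distributions on the unit ball, then*
$$\min\{R,B\}\cdot\sqrt B\ \ge\ \frac{1}{\epsilon\log^C(1/\epsilon)}.$$

**Corollary 1.** *Let $N\ge2$, let $d$ and $W$ be at least as large as in Theorem 2, and let $N,d,W\le\epsilon^{-o(1)}$. For $R\ge3$, the optimal number of bits for finding an $\epsilon$-solution in $R$ rounds, in the worst case over smooth networks and data, is*
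$$\epsilon^{\pm o(1)}\max\{(R\epsilon)^{-2},\ \epsilon^{-2/3}\}.$$

The proof of Theorem 2 has three parts.

1. We hide a path of length $T$ in two tables of $\tilde O(S)$ bits. Finding its end takes about $T$ rounds or about $S$ bits.
2. We build a function whose gradient has norm $\tilde\Omega(1/T)$ at every point that does not reveal the end. It is a sum of one term per client, each of Fourier mass $\tilde O(\sqrt S)$.
3. We encode the Fourier measures as data for the neuron. This divides the function by its mass, so the gradient threshold becomes $\tilde\Omega(1/(T\sqrt S))$.

**Remark 1 (PL-type rates).** Take $d$ and $W$ polylogarithmic. A method that sends $\mathrm{poly}(d,\log(1/\epsilon))$ bits per round needs $\tilde\Omega(\epsilon^{-2/3})$ rounds, however many local steps it takes. A method with polylogarithmically many rounds needs $\tilde\Omega(\epsilon^{-2})$ bits. This is the cost of uploading enough examples to estimate all gradients centrally.

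**Remark 2 (Scope).** Theorem 1 reveals examples and uses global minimization, so it identifies the communication limit and is not a practical or private method. Theorem 2 applies to practical and private methods as well. Corollary 1 does not determine the dependence on $d$ when $d$ is polynomial in $1/\epsilon$, and it does not cover ReLU activations.

## 6 Conclusion

For smooth networks at high accuracy, the communication cost of FDAM is governed by the relation $R\sqrt B\approx1/\epsilon$, and the optimal total is $\epsilon^{-2/3\pm o(1)}$ bits. The one-neuron network proposed as a counterexample to PL is, with vector inputs, already a hardest case. It remains open whether the exponent $2/3$ can be attained in polynomial time.

## A Appendix

Let $\ell$ be a sufficiently large integer and $S=2^\ell$. Let $T$ be a power of two with $16\le T\le S/\ell^3$.

The letter $P$ denotes a quantity $\ell^C$, where the absolute constant $C$ may change from line to line. The parameters $\Lambda,\iota,\gamma,\Gamma,\Gamma'$ below are chosen in this order. Each has the form $P$ or $1/P$ and does not depend on the clients' inputs. A bound used to choose one of them depends only on those chosen earlier.

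### A.1 Basic Lemmas

**The chain problem.** Put $k=12\ell$, $n=\log_2T+k\ell$ and $r=4n$. A *seed* is an element $s\in[S]^k$. A *node* is a pair $(t,s)$ with $0\le t<T$. We write it as $n$ bits, starting with $t$ and with the least significant bit first. A *table* is a map $a:[k]\times[S]\to\{0,1\}^r$, and we set $a(s)=\bigoplus_{i\le k}a(i,s(i))$.

Draw tables $a,b$ and seeds $s_0,\ldots,s_T$ independently and uniformly. Put $z_t=(t,s_t)$ for $0\le t<T$, and $z_{-1}=z_0$, $z_T=(T-1,s_T)$. Define $c(0),\ldots,c(T-1)$ by
$$a(s_t)\oplus b(s_t)\oplus c(t)=(0^{2n},z_{t-1},z_{t+1}).\tag{3}$$
Alice receives $a$, Bob receives $b$, and both receive $c,s_0,s_1$. The goal is to determine $z_{T-1}$ from their messages.

The *label* of a node $(t,s)$ is $a(s)\oplus b(s)\oplus c(t)$. An instance is *regular* if $z_0,\ldots,z_{T-1}$ are the only nodes whose labels start with $2n$ zeros. For $s\ne s_t$ the label is uniform, so an instance is regular with probability at least $1-2^{-n}$.

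We write $\mathrm{vol}(\mathcal A)$ for the fraction of all tables that lie in a set $\mathcal A$.

**Lemma 1.** *Suppose $\mathrm{vol}(\mathcal A)\ge2^{-S/20}$. Let $a$ be uniform in $\mathcal A$ and let $s$ be an independent uniform seed. Then $(s,a(s))$ is within total variation distance $S^{-5}$ of uniform.*

*Proof.* Split $a$ into its one-bit tables $a^1,\ldots,a^r$. Fix $j$, and let $\phi$ be the density of $a^{<j}$ with respect to the uniform distribution. Given $a^{<j}=x$, the density of $a^j$ is at most $1/(\mathrm{vol}(\mathcal A)\phi(x))$.

Let $\mathrm{bias}(x,s)=\mathbb E[(-1)^{a^j(s)}\mid a^{<j}=x]$. For two independent conditional copies $a',a''$ of $a^j$,
$$\mathbb E_s\,\mathrm{bias}(x,s)^2=\mathbb E\prod_{i\le k}\mathrm{cor}_i,\qquad\mathrm{cor}_i=\frac1S\sum_{e\in[S]}(-1)^{a'(i,e)+a''(i,e)}.$$
If $a''$ were uniform, Hoeffding's inequality would give $\Pr(|\mathrm{cor}_i|>1/2)\le2e^{-S/8}$. Hence
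$$\mathbb E_s\,\mathrm{bias}(x,s)^2\le2^{-k}+\frac{2ke^{-S/8}}{\mathrm{vol}(\mathcal A)\phi(x)}.$$
Since $\mathbb E[1/\phi(a^{<j})]\le1$, we get $\mathbb E|\mathrm{bias}|\le2S^{-6}$. The first $j-1$ output bits are functions of $(a^{<j},s)$. Replacing the output bits by uniform bits one at a time therefore costs at most $2rS^{-6}\le S^{-5}$. □

**Lemma 2.** *A protocol with at most $T-3$ rounds and $B\le S/40$ bits finds $z_{T-1}$ with probability $O(1/S)$.*

*Proof.* Fix the shared randomness. Define the message functions on all histories, and cut off either player after $B$ bits. An *extended transcript* lists $c$, all seeds, all values $\alpha_t=a(s_t)$ and $\beta_t=b(s_t)$, and all messages.

We compare its true law $\mathbb P$ with an ideal law $\mathbb I$. To sample from $\mathbb I$, draw $c$ and $s_0$ uniformly, and let $\mathcal A$ and $\mathcal B$ contain all tables. For $t=0,\ldots,T-1$, do the following.

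1. Draw $\alpha_t$ and $s_{t+1}$ uniformly, and determine $\beta_t$ from (3). Restrict $\mathcal A$ to $a(s_t)=\alpha_t$ and $\mathcal B$ to $b(s_t)=\beta_t$.
2. If $t\ge1$ and the protocol has a round $t$, generate its messages from independent uniform elements of $\mathcal A$ and $\mathcal B$. Restrict each set to the tables that produce the message. A player whose set is empty sends a default message.

Let $\mathcal A_t$ be Alice's set at the start of step $t$. Let $p_t^A$ be the fraction of it with $a(s_t)=\alpha_t$, and let $\Pi^A$ be the product of the conditional probabilities of her messages. Define Bob's quantities in the same way.

If both final sets are nonempty, then $\mathrm{vol}(\mathcal A)=\Pi^A\prod_tp_t^A$, and likewise for Bob. The two probabilities of the transcript are
$$\mathbb P=S^{-k(T+1)}\mathrm{vol}(\mathcal A)\mathrm{vol}(\mathcal B),\qquad\mathbb I=S^{-k(T+1)}2^{-2rT}\Pi^A\Pi^B.$$
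So $\mathbb P/\mathbb I=\prod_t(2^rp_t^A)(2^rp_t^B)$. Call a transcript *good* if each of these $2T$ factors is at least $1-S^{-2}$ and $\Pi^A,\Pi^B\ge2^{-B}/S$.

We bound the ideal probability of a bad transcript. By Kraft's inequality, applied to one message at a time, $\mathbb E_{\mathbb I}[2^{-B}/\Pi^A]\le1$. So the conditions on $\Pi^A,\Pi^B$ fail with probability at most $2/S$. If they hold and no factor has failed before step $t$, both sets have volume at least $2^{-B-\ell-(r+1)T}\ge2^{-S/20}$.

Under $\mathbb I$, the pair $(s_t,\alpha_t)$ is uniform and independent of $\mathcal A_t$. This is clear for $t=0$. For $t\ge1$, the set $\mathcal A_t$ is generated from the history before step $t-1$, the value $\alpha_{t-1}$ and Alice's own message in that step. None of these uses $s_t$. The same holds for Bob, because $(\beta_{t-1},s_t)$ is also uniform given that history.

By Lemma 1 and Markov's inequality, a given factor is below $1-S^{-2}$ while its set has volume at least $2^{-S/20}$ with probability at most $S^{-3}$. Thus $\mathbb I(\text{good})=1-O(1/S)$.

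Under $\mathbb I$, the seed $s_{T-1}$ is drawn at step $T-2$, after the last message. The protocol therefore fails with probability at least $1-S^{-k}$. Hence
$$\mathbb P(\text{failure})\ge(1-2T/S^2)\,\mathbb I(\text{failure and good})=1-O(1/S).\qquad\square$$

### A.2 Important Conclusions

We now turn a chain instance into a smooth function. The definitions make sense for every instance. Lemmas 3–5 and 7 assume regularity.

Let $\mathrm{par}(x)=(1-\cos\pi x)/2$. At an integer it equals the parity and has derivative zero. Let $\chi$ be the smooth step that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and equals $\mathrm{sigmoid}\big(\frac1{1-x}-\frac1x\big)$ in between. On $(0,1)$ we have $\chi'=\chi(1-\chi)(x^{-2}+(1-x)^{-2})$. Treating points within $1/(10\ell)$ of an endpoint separately gives
$$\chi'\le P\chi(1-\chi)+S^{-3}.\tag{4}$$

All functions below have derivatives up to order three bounded by $P$ on the regions considered. We use the following consequence of Taylor's formula. If $f\ge0$, $f(x_0)=0$, $\|x-x_0\|^2\le Pf(x)$, and $f(x)$ is below a sufficiently small $1/P$, then
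$$\langle\nabla f(x),x-x_0\rangle\ge2f(x)-P\|x-x_0\|^3\ge f(x).\tag{5}$$

**Registers.** The label of a node $z$ is computed from $J=(2k+1)r$ bits $f_1(z),\ldots,f_J(z)$ of $a,b,c$. Each $f_j$ depends on at most $\ell$ bits of $z$ and is known to at least one player. Label bit $l$ is the parity of the $f_j$ with $j\in I_l$, where the sets $I_l$ are disjoint and have size $2k+1$.

For $z\in\mathbb R^n$, let $\tilde f_j(z)\in[0,1]$ be the expectation of $f_j$ on independent bits with means $\mathrm{par}(z_i)$.

A *register* is a vector $X=(z,y)\in\mathbb R^n\times\mathbb R^J$. Put $\mathrm{out}_l(X)=\mathrm{par}(\sum_{j\in I_l}y_j)$. Let $\mathrm{prev}(X)$ and $\mathrm{next}(X)$ be the last two blocks of $n$ outputs. The *certificate* of the path node $z_t$ is $C_t=(z_t,(f_j(z_t))_j)$. For $i\in\{0,1\}$, define
$$V_i(X)=\sum_{l\le n}z_{(l)}^2(1-z_{(l)})^2+(z_{(1)}-i)^2+\sum_{j\le J}\big(y_j^2-2y_j\tilde f_j(z)+\tilde f_j(z)\big)+\frac1{5J}\sum_{l\le2n}\mathrm{out}_l(X),$$
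where $z_{(l)}$ is the $l$th coordinate of $z$. The function $V_i$ is linear in the $\tilde f_j$, which will keep its Fourier mass small.

**Lemma 3.** *On $[-5,5]^{n+J}$ the following hold.*

*(i) $V_i\ge0$, $V_i(C_t)=0$ for $t\equiv i\pmod2$, and $\min_{t\equiv i}\|X-C_t\|^2\le PV_i(X)$.*

*(ii) For some $\Lambda=P$, the function $V_i(X)+\frac\Lambda2\|z\|^2$ is $\frac12$-strongly convex.*

*Proof.* (i) The $j$th lookup term equals $(y_j-\tilde f_j)^2+\tilde f_j(1-\tilde f_j)$. This gives the first two claims.

Let $\bar z$ be a nearest Boolean vector to $z$, and let $\bar X=(\bar z,(f_j(\bar z))_j)$. Then $\|z-\bar z\|^2\le4V_i(X)$ and $\sum_j(y_j-\tilde f_j(z))^2\le V_i(X)$. So $\|X-\bar X\|^2\le PV_i(X)$.

If $\bar X$ is a certificate of parity $i$, we are done. Otherwise regularity gives $V_i(\bar X)\ge1/(5J)$. Lipschitz continuity then gives $V_i(X)\ge1/P$, which suffices because the box has diameter at most $P$.

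(ii) The $yy$ block of the Hessian is $2I$ plus a matrix of norm at most $1$. The whole Hessian has norm at most $P$. Its quadratic form on $(\dot z,\dot y)$ is therefore at least $\frac12\|\dot y\|^2-3P^2\|\dot z\|^2$. □

**Two registers and a clock.** Let $v=(X^0,X^1,\zeta)$, where $\zeta\in\mathbb R^2$ has angle $\varphi$.

- For $\varphi\in[0,\pi]$, put $(X,X',V,V')=(X^0,X^1,V_0,V_1)$ and $\psi=\varphi/\pi$.
- For $\varphi\in[\pi,2\pi]$, put $(X,X',V,V')=(X^1,X^0,V_1,V_0)$ and $\psi=\varphi/\pi-1$.

Write $z,z'$ for the node parts of $X,X'$. With $\rho=\chi(\psi)$ and $\kappa=\chi(2-3\rho)$, set
$$U=(1-\rho)V(X)+\rho V'(X')+\Lambda\rho(1-\rho)\Big[\kappa\|z'-\mathrm{next}(X)\|^2+(1-\kappa)\|z-\mathrm{prev}(X')\|^2\Big].$$
Each half-turn of the clock thus passes control from one certificate to the next.

To measure progress, let
$$g(z)=1-\prod_{l\le\log_2T}\big(1-\mathrm{par}(z_{(l)})\big)+\frac1T\sum_{l\le\log_2T}2^{l-1}\mathrm{par}(z_{(l)})\in[0,2],$$
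$$\mathrm{pr}=(1-\rho)g(z)+\rho g(z')+(\psi-\rho)/T.$$
The gradient of $g$ vanishes at Boolean points. At $(X,X')=(C_t,C_{t+1})$, the progress equals
$$\mathrm{pr}_0(\psi)=\rho+\psi/T,\qquad\mathrm{pr}_t(\psi)=1+(t+\psi)/T\quad(t\ge1).$$
In both cases $\mathrm{pr}_t'\ge1/T$. Since $\chi$ is flat at $0$ and $1$, the functions $U$ and $\mathrm{pr}$ are smooth across $\varphi=0$ and $\varphi=\pi$.

Introduce a variable $\tau$ and the target $q(\tau)=\frac12+\frac1{2T}+2\chi(\tau-1)$. Put $e=\mathrm{pr}-q(\tau)$ and
$$\Psi(\tau,v)=(\|\zeta\|^2-1)^2+\chi(4\|\zeta\|-1)\,(U+e^2)\ge0.$$
The start $v_0=(C_0,C_1,(0,1))$ has $\Psi(\tau,v_0)=0$ for $\tau\le1$. Call $v$ *terminal* if the node part of one of its registers rounds to $z_{T-1}$.

Finally, define $\omega$ by $\omega(0)=0$ and $\omega'(x)=\mathrm{sgn}(x)\chi(|x|-4)$. For a vector, let $\Omega$ be the sum of $\omega$ over its coordinates. Each $\omega'(x)(x-x^*)$ is nonnegative when $|x^*|\le4$.

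**Lemma 4.** *There is $\iota=1/P$ with the following property. Let $v$ be nonterminal, with $\|v\|_\infty\le5$ and $\Psi(\tau,v)\le\iota$. Suppose*
$$\|\nabla_v\Psi+\mu_1(v-v_0)+\mu_2\nabla\Omega(v)\|\le\eta,\tag{6}$$
*where $\eta\ge S^{-3}$, $\mu_1,\mu_2\ge0$, and $\mu_1=0$ if $\tau>1$. Then $\Psi(\tau,v)\le PT\eta$.*

*Proof.* Since $\Psi\le\iota$, the norm $\|\zeta\|$ is close to $1$, the cutoff equals $1$, and $U+e^2\le\iota$.

*Step 1: locating the registers.* For an index $t$, write
$$\delta=\|X-C_t\|,\qquad\delta'=\|X'-C_{t+1}\|,\qquad E=(1-\rho)\delta^2+\rho\delta'^2.$$
Let $\partial_\Delta$ be the derivative along $(X-C_t,X'-C_{t+1})$. We claim that for some $0\le t\le T-2$,
$$U\ge E/P\qquad\text{and}\qquad\partial_\Delta U\ge E/P.\tag{7}$$

Suppose $1/8\le\rho\le7/8$. By Lemma 3, the two registers are within $\sqrt{PU}$ of certificates of opposite parities. One of the two mismatch terms has a coefficient bounded below, so it vanishes at these certificates. They are therefore consecutive: the exceptional pointers $z_{-1}$ and $z_T$ have the wrong parity. Now (5) gives (7).

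Suppose $\rho<1/8$. Then $\delta^2\le PV(X)\le P\iota$ for some $t$, and $t\le T-2$ because $v$ is nonterminal. Here $\kappa=1$, so
$$U=(1-\rho)V(X)+\rho Q,\qquad Q=V'(X')+\Lambda(1-\rho)\|z'-\mathrm{next}(X)\|^2.$$
By (5), both $V$ and $\partial_\Delta V$ are at least $\delta^2/P$.

Let $Q_*$ be $Q$ with $\mathrm{next}(X)$ replaced by $z_{t+1}$. It is $\frac12$-strongly convex in $X'$, with minimum zero at $C_{t+1}$. So both $Q_*$ and $\partial_\Delta Q_*$ are at least $\delta'^2/4$. The derivative of $\mathrm{next}$ vanishes at $C_t$, and hence
$$|Q-Q_*|+|\partial_\Delta(Q-Q_*)|\le P\delta^2(\delta'+\delta^2)\le\delta'^2/8+P\delta^4.$$
For small $\iota$ this gives (7).

Suppose $\rho>7/8$. Then $X'$ is close to a certificate. If it were $C_0$, we would have $\mathrm{pr}\le\frac14+\frac1T+P\iota$, contradicting $q\ge\frac12$ and $e^2\le\iota$. So it is some $C_{t+1}$ with $t\ge0$. The preceding argument applies with the registers exchanged and $\mathrm{prev}$ in place of $\mathrm{next}$. This proves (7).

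*Step 2: upper estimates.* At $(C_t,C_{t+1})$, the functions $V,V'$ and the two mismatch terms vanish together with their gradients. So do $g(z)-g(z_t)$ and $g(z')-g(z_{t+1})$. Using (4) for the last inequality, we get
$$U+|\mathrm{pr}-\mathrm{pr}_t|+|\partial_\Delta\mathrm{pr}|\le PE,\tag{8}$$
$$|\partial_\psi U|+|\partial_\psi\mathrm{pr}-\mathrm{pr}_t'|\le P\chi'(\psi)(\delta^2+\delta'^2)\le P(E+S^{-3}).\tag{9}$$

*Step 3: the case $\tau\le1$.* Here $q=\mathrm{pr}_0(1/2)$. By (7) and (8), $|\mathrm{pr}_t(\psi)-q|\le P\sqrt\Psi$. This forces $t=0$ and $|\psi-\frac12|\le P\sqrt\Psi$. By parity $X=X^0$, so $\varphi=\pi\psi$. Consequently $\|v-v_0\|^2\le P\Psi$. Pair (6) with $v-v_0$ and apply (5) to $\Psi$. The other two terms contribute nonnegatively, so $\Psi\le P\eta$.

*Step 4: the case $\tau>1$.* By (7), (8) and $|e|\le\sqrt\iota$, we have $\partial_\Delta\Psi\ge E/P$. Also $\partial_\Delta\Omega\ge0$. So (6) gives $E\le P\eta$.

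We may assume that $T\eta$ is below a sufficiently small $1/P$, since otherwise the conclusion follows from $\Psi\le1$. Then (9) gives $\partial_\psi\mathrm{pr}\ge1/(2T)$ and $|\partial_\psi U|\le P\eta$.

The term $\Omega$ does not act on $\zeta$ here. The angular part of (6) therefore gives
$$|\partial_\psi U+2e\,\partial_\psi\mathrm{pr}|\le P\eta,$$
so $|e|\le PT\eta$. The radial part gives $|\|\zeta\|^2-1|\le\eta$. Together with $U\le P\eta$, this proves the lemma. □

**The landscape.** Add one more variable $\lambda$, and let $u=(\tau,\lambda,v)\in\mathbb R^D$. Then $D=\Theta(\ell^3)$. Define
$$F(u)=(\tau-\lambda)^2-2\lambda+\Gamma\lambda^2\Psi(\tau,v)+\gamma(1-\chi(\tau))\|v-v_0\|^2+\Gamma'\Omega(u).$$
Where $\Psi$ is large, $\lambda$ is driven to zero and the fourth term returns the point to the start. Where $\Psi$ vanishes, increasing $\tau$ and $\lambda$ together decreases $F$.

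**Lemma 5.** *There are $\gamma=1/P$ and $\Gamma,\Gamma'=P$ such that, for $\|u\|\le12D$:*

*(i) if $\|u\|_\infty\ge5$, then $\langle\nabla F(u),u\rangle\ge1$;*

*(ii) if $\|u\|_\infty\le5$ and $v$ is nonterminal, then $\|\nabla F(u)\|\ge1/(PT)$.*

*Proof.* In (i) we have $\langle\nabla\Omega(u),u\rangle\ge5$, and the other terms contribute at least $-P$. So it suffices to choose $\Gamma'$ large, after the other parameters.

For (ii), choose $\gamma$ so that $\gamma\chi'(\tau)\|v-v_0\|^2\le1/10$ on the box. Suppose $\|\nabla F\|\le\eta$, where $\eta=1/(PT)$ will be chosen after $\Gamma$. With $A=1+\Gamma\Psi$,
$$\begin{aligned}
\partial_\lambda F&=2(A\lambda-\tau-1)+\Gamma'\omega'(\lambda),\\
\partial_\tau F&=2(\tau-\lambda)+\Gamma\lambda^2\partial_\tau\Psi-\gamma\chi'(\tau)\|v-v_0\|^2+\Gamma'\omega'(\tau),\\
\nabla_vF&=\Gamma\lambda^2\nabla_v\Psi+2\gamma(1-\chi(\tau))(v-v_0)+\Gamma'\nabla\Omega(v).
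\end{aligned}$$
Since $\lambda\omega'(\lambda)\ge0$, the first line gives $|\lambda|\le(|\tau+1|+\eta)/A\le7/A$.

*Case $\Psi>\iota$.* Then $|\lambda|\le7/(\Gamma\iota)$ and $\Gamma\lambda^2\le49/(\Gamma\iota^2)$. For large $\Gamma$, the second line gives $|\tau|\le1/2$, so $1-\chi(\tau)\ge1/2$. Pairing the third line with $v-v_0$ gives
$$\gamma\|v-v_0\|\le P\Gamma\lambda^2+\eta,$$
with $P$ independent of $\Gamma$. For large $\Gamma$ and small $\eta$ it follows that $\Psi\le P\|v-v_0\|^2<\iota$, a contradiction.

*Case $\Psi\le\iota$.* Since $\mathrm{pr}\le2+1/T$ and $q(2)>5/2$, we have $\tau\le2$.

If $\tau<-1/2$, then $\partial_\tau\Psi=\chi'(\tau)=0$, and the second line gives $\lambda\le\tau+\eta<0$. The first line then gives $\partial_\lambda F\le-2+2\eta$, which is impossible.

So $-1/2\le\tau\le2$. It follows that $\omega'(\tau)=\omega'(\lambda)=0$ and $1/(3A)\le\lambda\le4$. In particular $\Gamma\lambda^2\ge1/(36\Gamma)$. Divide the third line by $\Gamma\lambda^2$ and apply Lemma 4. This gives $\Psi\le PT\Gamma\eta$. Since $|\partial_\tau\Psi|\le C\sqrt\Psi$,
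$$\partial_\tau F+\partial_\lambda F\le-2+8\Gamma\Psi+C\Gamma\sqrt\Psi\le-1$$
for a sufficiently small $\eta=1/(PT)$. This is again a contradiction. □

**Lemma 6.** *There is a number $M=P\sqrt S$ with the following property. From their own inputs, Alice and Bob can construct distributions $\nu_A,\nu_B$ of pairs $(\xi,\phi)\in\mathbb R^D\times\mathbb R$, with $\|\xi\|\le\ell^6$, such that for $\|u\|\le12D$,*
$$\Big\|\nabla F(u)-M\sum_{\nu\in\{\nu_A,\nu_B\}}\nabla\,\mathbb E_\nu\cos(\langle\xi,u\rangle+\phi)\Big\|\le S^{-5}.$$

*Proof.* Let $\|f\|_*$ be the infimum of $\int\exp(\sqrt{\|\xi\|}/\ell)\,d|\nu|(\xi)$ over complex measures with $f(u)=\int e^{i\langle\xi,u\rangle}d\nu(\xi)$ on the ball. It is subadditive. It is also submultiplicative, because $\sqrt{\|\cdot\|}$ is subadditive.

Expand $F$ into at most $P$ terms. Each term is a coefficient of size at most $P$ times a bounded number of factors of the following three kinds.

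1. *A lookup $\tilde f_j$.* It equals $\sum_I\hat f_j(I)\prod_{l\in I}\cos\pi z_{(l)}$, with at most $S$ Walsh coefficients. Parseval's identity gives $\sum_I|\hat f_j(I)|\le\sqrt S$. All frequencies have norm at most $\pi\sqrt\ell$, so $\|\tilde f_j\|_*\le2\sqrt S$.
2. *An output $\mathrm{out}_l$, or $g$.* These have Fourier mass $O(1)$ and frequencies of norm $O(\sqrt\ell)$. Their norms are $O(1)$.
3. *A function of at most two coordinates:* a monomial of bounded degree, a translate of $\chi$, the function $\omega$, or a clock coefficient multiplied by the radial cutoff.

For the third kind, the derivatives of order $j$ are bounded by $PC^j(j!)^2$ on a square of side $P$. This is the standard Gevrey bound for $e^{-1/x}$, which is preserved by products and compositions. Multiply by a cutoff built from $\chi$, and integrate by parts about $\sqrt{\|\xi\|}/C$ times. The Fourier transform is then at most $Pe^{-\sqrt{\|\xi\|}/C}$, so the norm is at most $P$ for large $\ell$.

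Each term contains at most one lookup. Give Bob the terms that contain one of his lookups or a coordinate of $v_0$ read from his table. Give Alice the rest. Then $F=F_A+F_B$, each player knows their own summand, and both norms are at most $M=P\sqrt S$.

Discarding frequencies above $\ell^6$ changes the gradient by at most $PMe^{-\ell^2}\le S^{-5}$. Take real parts, and pad each measure to total mass $M$ with the zero mode $(\xi,\phi)=(0,\pi/2)$. Dividing by $M$ gives $\nu_A$ and $\nu_B$. □

**Lemma 7.** *Alice can construct $\mathcal D^+$ and Bob can construct $\mathcal D^-$, both on the unit ball of $\mathbb R^{D+1}$, with the following property. If $W\ge P$ and $\epsilon\le1/(PT\sqrt S)$, then a fixed map sends every $\epsilon$-solution for the neuron to two nodes, one of which is $z_{T-1}$.*

*Proof.* We work with $h=m\tanh\langle w,x\rangle$ and inputs of norm at most $P$. This is enough, because $m\tanh y=2m\,\mathrm{sigmoid}(2y)-m$ and a constant shift of the scores does not affect $\Phi$. Converting to the sigmoid and rescaling the inputs changes weights and gradients by factors of at most $P$.

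*The data.* Write $x=(x_0,x')$ and $w=(w_0,w')$, with $x',w'\in\mathbb R^D$. Let $H$ be the least multiple of $\pi$ above $24D\ell^6$. To draw a *wave example* from $\nu$, draw $(\xi,\phi)\sim\nu$, draw $x_0\in[-H,H]$ with density $(1-\cos(x_0-\phi))/(2H)$, and output $\pm(x_0,\xi)$ with a random sign. The two distributions are the following mixtures.

| Mass | $\mathcal D^+$ | $\mathcal D^-$ |
|---|---|---|
| $0.9899$ | $(1,0)$ | uniform on $(\pm2,0),(\pm\frac12,0)$ |
| $10^{-2}$ | $(6D,\sigma)$, with $\sigma$ uniform in $\{\pm1\}^D$ | $0$ |
| $10^{-4}$ | wave example from $\nu_A$ | wave example from $\nu_B$ |

The distribution $\mathcal D^-$ is symmetric, so $\mathbb E_-h=0$ and $\Phi=\mathbb E_+(1-h)^2+\mathbb E_-h^2$. Therefore
$$\Phi=0.9899\,\Phi_0+10^{-2}\Phi_1+10^{-4}\Big(1+m^2\sum_{\nu\in\{\nu_A,\nu_B\}}\mathbb E\tanh^2\langle w,x\rangle\Big),\tag{10}$$
where the last expectations are over wave examples, and
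$$\Phi_0=(1-mt_0)^2+m^2r_0,\qquad t_0=\tanh w_0,\qquad r_0=\tfrac12\big(\tanh^2(2w_0)+\tanh^2(w_0/2)\big),$$
$$\Phi_1=\mathbb E_\sigma\big(1-m\tanh(6Dw_0+\langle\sigma,w'\rangle)\big)^2.$$

Let $(m,w)$ be an $\epsilon$-solution. By the symmetry $(m,w)\mapsto(-m,-w)$, assume $w_0\ge0$.

*Bounding $m$ and $w_0$.* For $w_0>0$ we have $\min_m\Phi_0=r_0/(t_0^2+r_0)$. This is below $0.46$ at $w_0=2$, where the minimizer lies in $(0,1)$. It tends to $17/25$ as $w_0\to0$ and to $1/2$ as $w_0\to\infty$.

Comparing with $w=(2,0)$ in (10) gives
$$0.9899\,\Phi_0\le0.46+10^{-2}+3\cdot10^{-4}+c_0,$$
so $\Phi_0\le0.48$. Hence $w_0$ lies in a fixed compact subinterval of $(0,\infty)$. Also $(1-mt_0)^2\le0.48$, so $m\ge0.3$.

Since $\Phi_0<1/2$, we have $r_0<t_0^2$. With $\tanh2w_0=2t_0/(1+t_0^2)$, this gives $t_0^2>0.41$ and then $\tanh^22w_0>0.82$. Using $\tanh(w_0/2)\ge t_0/2$, we obtain
$$0.48\ge(1-mt_0)^2+(mt_0)^2/8+0.41m^2\ge\tfrac19+0.41m^2.$$
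So $m<1$.

*Bounding the other weights.* Put $u=w'/w_0$, and suppose $\|u\|\ge12D$. The Paley–Zygmund inequality and symmetry give $\Pr(\langle\sigma,u\rangle\le-6D)\ge3/32$. Hence
$$\Phi_1\ge(1-m)^2+\tfrac3{32}\big(1-(1-m)^2\big)\ge(1-m)^2+0.047.$$
At $u=0$ we have $\Phi_1=(1-m)^2+o(1)$. Replacing $u$ by $0$ would therefore lower $\Phi$ by at least $4.7\cdot10^{-4}-2\cdot10^{-4}-o(1)>c_0$, which is impossible. So $\|u\|<12D$. In particular the solution is interior to $\Theta$ when $W\ge P$.

*The gradient.* Fix $(\xi,\phi)$ and put $y=\langle\xi,u\rangle$, so that $|y|\le H/2$. Write $\tanh^2=1-\mathrm{sech}^2$ and extend the integral of the $\mathrm{sech}^2$ term to $\mathbb R$. This gives
$$\mathbb E_{x_0}\tanh^2\big(w_0(x_0+y)\big)=1-\frac1{Hw_0}+\frac{K(w_0)}{2H}\cos(y+\phi)+O(e^{-w_0H}),$$
$$K(w_0)=\int_{\mathbb R}\mathrm{sech}^2(w_0x)\cos x\,dx=\frac{\pi}{w_0^2\sinh(\pi/(2w_0))}>0.$$
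The same error bound holds for the derivative in $y$. By Lemma 6, with $m$ and $w_0$ held fixed,
$$\nabla_u\Phi=10^{-2}\nabla_u\Phi_1+\vartheta\,\nabla F(u)+O(S^{-4}),\qquad\vartheta=\frac{10^{-4}m^2K(w_0)}{2HM}\ge\frac1{P\sqrt S}.\tag{11}$$

We also have $\langle\nabla_u\Phi_1,u\rangle\ge0$. To see this, let $f(x)=(1-m\tanh w_0x)^2$ and pair $\sigma$ with $-\sigma$. With $y=|\langle\sigma,u\rangle|$, the pair contributes a positive multiple of $y\,[f'(6D+y)-f'(6D-y)]$. This is nonnegative, because
$$-f'(x)=2mw_0(1-m\tanh w_0x)\,\mathrm{sech}^2(w_0x)$$
is at least as large at $6D-y$ as at $6D+y$.

If $\|u\|_\infty\ge5$, then Lemma 5(i) and (11) give $\|\nabla_u\Phi\|\ge1/(P\sqrt S)$.

If $\|u\|_\infty\le5$, then $6D+\langle\sigma,u\rangle\ge D$ for every $\sigma$, so $\nabla_u\Phi_1=O(S^{-4})$. Unless $v$ is terminal, Lemma 5(ii) and (11) give $\|\nabla_u\Phi\|\ge1/(PT\sqrt S)$.

Since $\|\nabla_u\Phi\|\le w_0\epsilon$, the point $u$ must have terminal $v$. Rounding the node parts of its two registers gives the two nodes. □

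## B Proof of Theorems

**Proof of Theorem 1.** Let $G=C_pL^2$ bound the loss of a pair, its $\theta$-derivatives up to order $p+1$, and its Lipschitz constant in each input. Set
$$\varrho=\tfrac12\Big(\frac{\epsilon}{8G}\Big)^{1/p},\qquad\delta=\min\Big\{c_0,\ \frac{(R-2)\epsilon\varrho}4\Big\},\qquad n_0=\Big\lceil\frac{CG^2d}{\delta^2}\log\frac{dGW}{\delta}\Big\rceil.$$

Apply Hoeffding's inequality on a $\delta/(16G)$-net of $\Theta$. With probability at least $0.9$, the empirical loss is uniformly within $\delta/4$ of $\Phi$. Round each example toward zero with error at most $\delta/(8G)$. This changes the empirical loss by at most $\delta/4$. Hence $\Phi(\theta_1)\le\min_\Theta\Phi+\delta$.

Round $\theta_t$ with error at most $\varrho$. On the region searched in step 3, the gradient of the exact Taylor polynomial at $\bar\theta_t$ has error at most $G(2\varrho)^p=\epsilon/8$. By (2), sending each derivative with $C_p\log(2dL/\epsilon)$ bits adds an error of at most $\epsilon/8$. So $\|\nabla Q_t-\nabla\Phi\|\le\epsilon/4$ on this region.

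The region is convex, so the definition of $\theta_{t+1}$ gives
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le Q_t(\theta_{t+1})-Q_t(\theta_t)+\tfrac\epsilon4\|\theta_{t+1}-\theta_t\|\le-\tfrac\epsilon4\|\theta_{t+1}-\theta_t\|.$$
Thus the loss never increases, and at most $4\delta/(\epsilon\varrho)\le R-2$ steps have length $\varrho$. With the sampling round and the last step, there are at most $R$ rounds. If the sampling event fails, we stop after $R$ rounds anyway.

At the last step the radius constraint is inactive. First-order optimality gives
$$\mathrm{dist}\big(-\nabla Q_t(\theta_{t+1}),\mathcal N_\Theta(\theta_{t+1})\big)\le\epsilon/2,$$
so the output is an $\epsilon$-solution.

The protocol sends $O(n_0d+RN(d+1)^p)$ numbers, each of at most $C_p\log(2NdLW/\epsilon)$ bits. Substituting $n_0$ gives the stated bound. □

**Proof of Theorem 2.** Let the server forward all messages for free, and treat its randomness as shared. Rounds in which no client sends a bit can then be deleted. So we may assume $1\le R\le B$. Suppose that
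$$R\sqrt B<\epsilon^{-1}\log^{-C}(1/\epsilon).$$

Let $T$ be the least power of two with $T\ge\max\{16,R+3\}$. Let $S=2^\ell$ be the least power of two with $S\ge B\log^4(1/\epsilon)$. Then $\ell=O(\log(1/\epsilon))$, and $\ell\to\infty$ as $\epsilon\to0$. For small $\epsilon$ we have $T\le16R\le S/\ell^3$ and $B\le S/40$.

For a large enough absolute constant $C$, we also have
$$\epsilon\le\frac1{PT\sqrt S},\qquad W\ge P,\qquad d\ge D+2,$$
with $P$ as in Lemma 7. Any extra input coordinates are set to zero. Because $\Theta$ is a box, this does not affect the solution conditions on the other weights.

Given a random chain instance, Alice and Bob build the distributions of Lemma 7 and run the protocol. With probability at least $2/3-2^{-n}$, the instance is regular and the output is an $\epsilon$-solution. Choosing one of the two resulting nodes at random yields $z_{T-1}$ with probability at least $1/4$. This contradicts Lemma 2. □

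**Proof of Corollary 1.** Theorem 2 gives both $B=\tilde\Omega((R\epsilon)^{-2})$ and $B=\tilde\Omega(\epsilon^{-2/3})$. For $N>2$, give the additional clients copies of the two distributions, so that Alice and Bob can simulate them.

For the upper bound, apply Theorem 1 with $\min\{R,\lceil\epsilon^{-2/3}\rceil\}$ rounds. For each fixed $p$, the prefactor is $\epsilon^{-o(1)}$. The cost is therefore at most
$$\epsilon^{-2/p-o(1)}\max\{(R\epsilon)^{-2},\epsilon^{-2/3}\}.$$
Since $p$ is arbitrary, the claim follows. □
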